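\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title{Markovian Nonconvex ADMM by Contraction:\\
A Short Proof of KKT Convergence and Complexity}
\author{Claude}
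\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Peng's convergence theorems for proximal ADMM with a Bellman constraint and Markov data: the bound $\E[\widetilde G_{K+1}]\le A/T+(B/T)\sum_{k<T}m_k^{-1}$ on the squared KKT residual, and almost-sure convergence under noisy and biased rewards. With the policy fixed, the value and multiplier updates together form a contraction, as one sees by expanding a square. This bounds the iterates. It also gives a descent inequality, valid on every sample path, for the reduced objective plus a tracking error. No estimate of multiplier increments is needed, and the potential is bounded below by construction. The sampling error is handled by conditioning on visits that directly follow a reset, which replaces all tail estimates by one binomial identity. Both theorems are obtained in their original generality, and the two constants in the penalty condition drop from $60$ and $30$ to $6$ and $10$.
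\end{abstract}

\section{Introduction}

Policy optimization in a discounted MDP can be written as a nonconvex problem in a policy $\pi$ and a value vector $V$, coupled by the Bellman equation. Peng~\cite{peng} applies proximal ADMM to this problem, estimating the constraint from a new batch of Markov data at each iteration. The main result is that $O(\eps^{-1})$ iterations and $O(\eps^{-2})$ samples bring the expected squared KKT residual below $\eps$, even with a nonsmooth and nonconvex regularizer \cite[Theorem~5.2]{peng}. Its asymptotic counterpart is almost-sure convergence of the residual to zero \cite[Theorems~4.7 and~4.8]{peng}. The proofs follow the usual route for nonconvex ADMM. The multiplier step raises the augmented Lagrangian, and the rise is charged to primal increments from two consecutive iterations. One then has to correct the potential, bound it from below, bound the iterates, and treat the first iteration separately.

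Most of this work disappears if the value and multiplier updates are taken as a single step. For a fixed policy, they are an implicit iteration for the linear Bellman equation and its adjoint. The coupling is skew, so the iteration contracts toward the exact pair $(V^\pi,\lambda^\pi)$. Let $D$ be a suitable squared distance to that pair, let $f$ be the reduced objective, and let $\beta$ be the penalty. Up to sampling error, the two halves of an iteration satisfy
\[
\beta f_{\rm new}+\tfrac14D_{\rm mid}\le\beta f_{\rm old}+D_{\rm old},
\qquad
D_{\rm new}\le\tfrac15D_{\rm mid}.
\]
Since $\frac15<\frac14$, the function $\beta f+D$ decreases.

The paper makes three simplifications. First, one elementary inequality replaces both the boundedness argument and the multiplier estimate. Second, one pathwise descent inequality, valid from $k=0$, gives both the finite-time and the almost-sure theorem. Third, one conditioning argument bounds the second and fourth moments of both transition and reward errors. We use no result of~\cite{peng}. The outside tools are Burkholder's inequality and two textbook properties of the limiting subdifferential, stated in Appendix~\ref{app:map}. We do not revisit the policy-performance bounds or the other formulations in \cite[Sections~6 and~7]{peng}.

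\section{Related Work}

\paragraph{Nonconvex ADMM.}
Bounding multiplier increments by primal increments is the standard way to recover descent, for linear constraints~\cite{hong} and for nonlinear ones~\cite{elbourkhissi,liyuan}. The closest work is~\cite{peng}, which contains the only earlier proof of these theorems that we know. The algorithm and the companion iterate come from there. We also keep several of its elementary steps: the value--dual identity, the Lipschitz bound for the resolvent, the comparison of empirical and true policy gradients, and the function-value argument at accumulation points. Table~\ref{tab:compare} lists what changes.

\paragraph{Proximal point methods and tracking.}
For a fixed policy, the value and multiplier updates are one step of Rockafellar's proximal method of multipliers~\cite{rock-al}. Our contraction is the linear case of his estimate for proximal point steps when the inverse operator is Lipschitz~\cite{rock-ppa}. Adding state and adjoint tracking errors to a reduced objective is a known device in single-loop bilevel optimization~\cite{dagreou}. Related ideas are the tracking inequalities of~\cite{dizon} and the doubly augmented Lagrangian of~\cite{hamdi}. We show that this device applies to the exact ADMM policy step, over the whole parameter range of~\cite{peng}.

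\paragraph{Markov sampling with resets.}
Peng uses two-step blocks, a reset followed by a visit, to obtain a tail bound for visit counts. We use the same blocks but condition on them. What remains is a negative moment of a binomial variable, a classical computation~\cite{chao}.

\begin{table}[t]
\centering
\caption{The steps of the two proofs.}
\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Task & Proof in~\cite{peng} & This paper\\
\midrule
Sampling error & Tail bound for counts, good and bad events, splitting each batch in halves & Conditioning and a binomial identity\\
Iterate bounds & Spectral radius of a coupled recursion & Lemma~\ref{lem:square}\\
Multiplier step & Five-term increment bound over two batches & Lemma~\ref{lem:square} again\\
Potential & $\cL_\beta+\tau\|\Delta V_k\|^2$, with a separate lower bound and first step & $\beta f+D$, where $D\ge0$\\
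Descent & In expectation, and again on bounded paths & Once, on every path\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Formulation and Algorithm}

The setting is that of~\cite{peng}. Fix a finite MDP $(\cS,\cA,P,r,\rho,\gamma)$ with discount $\gamma\in(0,1)$, and let $\Pi=\prod_s\Delta(\cA)$. A policy $\pi\in\Pi$ has transition matrix $P_\pi(s,\cdot)=\sum_a\pi(a\mid s)P(\cdot\mid s,a)$ and reward vector $r_\pi(s)=\sum_a\pi(a\mid s)r(s,a)$. With $M_\pi=I-\gamma P_\pi$, the problem is
\begin{equation}\label{eq:problem}
\min_{\pi\in\Pi,\ V\in\R^{\cS}}\ \phi(\pi)+c^\trans V
\quad\text{subject to}\quad
R(\pi,V):=M_\pi V-r_\pi=0.
\end{equation}
Let $\psi$ equal $\phi$ on $\Pi$ and $+\infty$ elsewhere. We require only that $\psi$ be proper, lower semicontinuous, and bounded below, and we write $\partial\psi$ for its limiting subdifferential. The residual is affine in the policy, with Jacobian $J(V)$:
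\begin{equation}\label{eq:affine}
R(\pi,V)=V+J(V)\pi,
\qquad
[J(V)\pi]_s=-\sum_a\pi(a\mid s)\big(r(s,a)+\gamma P(\cdot\mid s,a)^\trans V\big).
\end{equation}
Unmarked norms are Euclidean or spectral. For a penalty $\beta>0$, put
\[
\cL_\beta(\pi,V,\lambda)=\psi(\pi)+c^\trans V+\langle\lambda,R(\pi,V)\rangle+\tfrac\beta2\|R(\pi,V)\|^2.
\]

\begin{definition}[Squared KKT residual]
The squared residual of $z=(\pi,V,\lambda)$ is
\[
G(z)=\dist^2\big(0,\partial\psi(\pi)+J(V)^\trans\lambda\big)+\|c+M_\pi^\trans\lambda\|^2+\|R(\pi,V)\|^2.
\]
Its zeros are the KKT points of~\eqref{eq:problem}.
\end{definition}

\subsection{Controlled Markov sampling}

Let $\cF_k$ be the history before iteration $k$. That iteration runs an $\cF_k$-measurable behavior policy $\bar\pi^k$ for a prescribed number $m_k\ge1$ of steps. We drop the index $k$ from the variables inside a batch. At step $t$, an action $A_t\sim\bar\pi^k(\cdot\mid S_t)$ is drawn and a coin is tossed. With probability $1-\gamma$ the step is a \emph{reset}, and $S_{t+1}\sim\rho$. Actions, coins, and reset states use fresh independent randomness. Let $\cG_t$ record the entire past together with $S_t$, $A_t$, and the current coin. If the step is not a reset, then $S_{t+1}$ has law $P(\cdot\mid S_t,A_t)$ given $\cG_t$.

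\begin{assumption}[Coverage and observations of order $p\in\{2,4\}$]\label{ass:data}
For some $\rho_{\min},\alpha>0$ we always have $\rho(s)\ge\rho_{\min}$ and $\bar\pi^k(a\mid s)\ge\alpha$. The reward observed at step $t$ is $r(S_t,A_t)+\zeta_t$ plus a bias term, where
\[
\E[\zeta_t\mid\cG_t]=0,
\qquad
\E[|\zeta_t|^p\mid\cG_t]\le\sigma_k^p.
\]
For each pair $(s,a)$, the average bias over its non-reset visits in batch $k$ is at most $b_k$ in absolute value. The numbers $\sigma_k$ and $b_k$ are deterministic. No independence between $\zeta_t$ and $S_{t+1}$ is assumed.
\end{assumption}

The estimates $\widehat P_k(\cdot\mid s,a)$ and $\widehat r_k(s,a)$ are sample averages over the non-reset visits to $(s,a)$ in batch $k$. If there are none, they default to a fixed probability vector and a fixed number. A hat on $r_\pi$, $M_\pi$, $R$, $J$, or $\cL_\beta$ means that $(P,r)$ is replaced by $(\widehat P_k,\widehat r_k)$. Let $\bar\kappa$ be any deterministic bound on all the norms $\|M_\pi^{-1}\|$ and $\|\widehat M_{\pi,k}^{-1}\|$. Since all transition rows are stochastic, the Neumann series shows that $\sqrt{|\cS|}/(1-\gamma)$ is one such bound.

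\subsection{Markovian proximal Bellman-ADMM}

Given step sizes $\eta_\pi,\eta_V>0$, iteration $k$ collects its batch and updates $z^k=(\pi^k,V^k,\lambda^k)$ by
\begin{align}
\pi^{k+1}&\in\arg\min_{\pi\in\Pi}\Big\{\widehat\cL_{\beta,k}(\pi,V^k,\lambda^k)+\tfrac1{2\eta_\pi}\|\pi-\pi^k\|^2\Big\},\label{eq:pi-step}\\
V^{k+1}&=\arg\min_V\Big\{\widehat\cL_{\beta,k}(\pi^{k+1},V,\lambda^k)+\tfrac1{2\eta_V}\|V-V^k\|^2\Big\},\label{eq:v-step}\\
\lambda^{k+1}&=\lambda^k+\beta\widehat R_k(\pi^{k+1},V^{k+1}).\label{eq:l-step}
\end{align}
We write $\Delta\pi_{k+1}=\pi^{k+1}-\pi^k$, and likewise for $V$ and $\lambda$.

\begin{assumption}[Algorithmic margins]\label{ass:alg}
Both minimizations are exact, $\pi^0\in\dom\psi$ is deterministic, and $V^0,\lambda^0$ have finite fourth moments. With $L_M$ a Lipschitz constant of $\pi\mapsto M_\pi$ on $\Pi$ and $\Lambda=\bar\kappa^2L_M\|c\|$,
\begin{equation}\label{eq:margin}
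\beta>\max\big\{6\bar\kappa^2/\eta_V,\ 10\eta_\pi\Lambda^2\big\}.
\end{equation}
\end{assumption}

The condition in~\cite{peng} is $\beta>\max\{60\bar\kappa^2/\eta_V,\,30\eta_\pi\Lambda^2\}$, which implies~\eqref{eq:margin}.

\section{Resolvent Contraction and Lyapunov Descent}

Assumption~\ref{ass:alg} is in force from now on. The letter $C$ denotes finite constants that do not depend on $k$, the horizon, the batch sizes, or the sample path. Let $\eps_k$ be the largest absolute value of an entry of $\widehat P_k-P$ or $\widehat r_k-r$.

\begin{lemma}[Model error]\label{lem:moments}
Under Assumption~\ref{ass:data},
$\E[\eps_k^p\mid\cF_k]\le C\big((1+\sigma_k^p)\,m_k^{-p/2}+b_k^p\big)$.
\end{lemma}

This is the only probabilistic lemma. The others hold on every sample path. Define the exact value, the exact multiplier, and the reduced objective of a policy by
\[
V^\pi=M_\pi^{-1}r_\pi,
\qquad
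\lambda^\pi=-M_\pi^{-\trans}c,
\qquad
f(\pi)=\psi(\pi)+c^\trans V^\pi.
\]
The first two are bounded on $\Pi$, so $f$ is bounded below. The \emph{tracking error} and the \emph{potential} are
\[
D(z)=\beta^2\|R(\pi,V)\|^2+6\|\lambda-\lambda^\pi\|^2,
\qquad
\Phi(z)=\beta f(\pi)+D(z).
\]
We measure value--multiplier pairs in the norm $\|(v,w)\|_*^2=(\beta/\eta_V)\|v\|^2+\|w\|^2$, and set
\[
z^{k+1/2}=(\pi^{k+1},V^k,\lambda^k),
\qquad
U_k=1+\|(V^k,\lambda^k)\|_*,
\qquad
e_k=\eps_k(1+\eps_k)U_k^2.
\]
Thus $z^{k+1/2}$ is the point reached after the policy step, $U_k$ is the size of the iterate, and $e_k$ will absorb the sampling errors of iteration $k$.

\begin{lemma}[Value--multiplier contraction]\label{lem:contraction}
For all $k\ge0$,
\begin{align}
U_{k+1}&\le\tfrac12U_k+C(1+\eps_k),\label{eq:size}\\
D(z^{k+1})&\le\tfrac15D(z^{k+1/2})+Ce_k^2.\label{eq:track}
\end{align}
\end{lemma}

\begin{lemma}[Pathwise Lyapunov descent]\label{lem:descent}
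Let $W_k=D(z^{k+1/2})+\|\Delta\pi_{k+1}\|^2$. There is a constant $\omega>0$ such that, for all $k\ge0$,
\[
\Phi(z^{k+1})+\omega W_k\le\Phi(z^k)+Ce_k^2.
\]
\end{lemma}

\section{KKT Convergence and Complexity}

As in~\cite{peng}, the finite-time guarantee concerns the \emph{companion iterate}
\[
\widetilde z^{k+1}=(\pi^{k+1},V^k,\widetilde\lambda^{k+1}),
\qquad
\widetilde\lambda^{k+1}=\lambda^k+\beta\widehat R_k(\pi^{k+1},V^k),
\qquad
\widetilde G_{k+1}=G(\widetilde z^{k+1}).
\]

\begin{lemma}[Companion residual]\label{lem:companion}
For all $k\ge0$, $\widetilde G_{k+1}\le C(W_k+e_k^2)$.
\end{lemma}

\begin{theorem}[Finite-time squared-KKT complexity]\label{thm:finite}
Let Assumption~\ref{ass:alg} hold, and let Assumption~\ref{ass:data} hold with $p=4$, $\sigma_k^4=M_4<\infty$, and $b_k=0$. Draw $K$ uniformly from $\{0,\dots,T-1\}$, independently of the run. Then
\[
\E[\widetilde G_{K+1}]\le\frac AT+\frac BT\sum_{k=0}^{T-1}\frac1{m_k},
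\]
where the same constants $A,B>0$ serve for every $T$ and every batch schedule. For equal batches with total budget $N$, the bound is $A/T+BT/N$. Hence accuracy $\E[\widetilde G_{K+1}]\le\eps$ is reached with $T=O(\eps^{-1})$ and $N=O(\eps^{-2})$.
\end{theorem}

\begin{theorem}[Almost-sure KKT convergence]\label{thm:as}
Let Assumption~\ref{ass:alg} hold, and let Assumption~\ref{ass:data} hold with $p=2$ and
\[
\sum_k\frac{1+\sigma_k^2}{m_k}<\infty,
\qquad
\sum_kb_k^2<\infty.
\]
With probability one, $\Delta\pi_k$, $\Delta V_k$, $\Delta\lambda_k$, $R(\pi^k,V^k)$, and $G(z^k)$ tend to zero, and all accumulation points of $(z^k)$ are KKT points.
\end{theorem}

These are Theorems~5.2 and~4.8 of~\cite{peng} under the weaker margin~\eqref{eq:margin}. Theorem~4.7 of~\cite{peng} is the case of Theorem~\ref{thm:as} in which $\sigma_k$ is bounded and $b_k=0$.

\section{Conclusion}

Invertibility of the Bellman matrix makes the last two ADMM updates a contraction. The policy step can therefore be measured against the reduced objective, and there is no dual ascent to offset. Both convergence theorems then follow by summing one inequality.

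\appendix

\section{Proof Map, Standard Facts, and a Resolvent Inequality}
\label{app:map}

\paragraph{Dependency map.}
Lemma~\ref{lem:square} below gives Lemma~\ref{lem:contraction}, which is used in Lemma~\ref{lem:descent}. Summing Lemmas~\ref{lem:descent} and~\ref{lem:companion} gives the pathwise bound~\eqref{eq:master}. The two theorems follow from this bound and the two cases of Lemma~\ref{lem:moments}.

\paragraph{Standard facts.}
\begin{enumerate}
\item[(F1)] If $X_1,\dots,X_m$ are real martingale differences and $p\ge2$, then
\[
\E\Big|\sum_tX_t\Big|^p\le C_p\,\E\Big(\sum_tX_t^2\Big)^{p/2}\le C_p\,m^{p/2}\max_t\E|X_t|^p.
\]
This is Burkholder's inequality \cite[Theorem~3.2]{burkholder} followed by Jensen's.
\item[(F2)] If $h$ is smooth and $\pi$ minimizes $\psi+h$, then $-\nabla h(\pi)\in\partial\psi(\pi)$ \cite[Theorem~10.1]{rw}.
\item[(F3)] If $\pi_j\to\pi$, $\psi(\pi_j)\to\psi(\pi)<\infty$, $g_j\in\partial\psi(\pi_j)$, and $g_j\to g$, then $g\in\partial\psi(\pi)$ \cite[Proposition~8.7]{rw}.
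\end{enumerate}

\begin{lemma}[Resolvent inequality]\label{lem:square}
Let $\|M^{-1}\|\le\bar\kappa$ and $H_M(v,w)=(v+\eta_VM^\trans w,\ w-\beta Mv)$. Then
\begin{equation}\label{eq:square}
6\|(v,w)\|_*^2\ \le\ \beta^2\|Mv\|^2+6\|w\|^2\ \le\ \|H_M(v,w)\|_*^2.
\end{equation}
\end{lemma}

\begin{proof}
The cross terms $\pm2\beta\langle Mv,w\rangle$ cancel, so
\[
\|H_M(v,w)\|_*^2=\|(v,w)\|_*^2+\beta^2\|Mv\|^2+\beta\eta_V\|M^\trans w\|^2.
\]
Since $\beta\eta_V\ge6\bar\kappa^2$, we have $\beta\eta_V\|M^\trans w\|^2\ge6\|w\|^2$ and $\beta^2\|Mv\|^2\ge6(\beta/\eta_V)\|v\|^2$. These give the right and left inequalities, respectively.
\end{proof}

\paragraph{Role.}
For $M=M_\pi$ and $(v,w)=(V-V^\pi,\lambda-\lambda^\pi)$, the middle term of~\eqref{eq:square} is exactly $D(\pi,V,\lambda)$.

\section{Controlled-Markov Empirical-Model Bound}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Condition on $\cF_k$ throughout, and put $m=m_k$ and $n=\lfloor m/2\rfloor$. It suffices to treat one entry, belonging to a pair $(s,a)$. Let $I_t$ indicate that step $t$ is a non-reset visit to $(s,a)$. Set $X_t=I_t\zeta_t$ for the reward entry, and $X_t=I_t(\one\{S_{t+1}=s'\}-P(s'\mid s,a))$ for a transition entry. In both cases
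\begin{equation}\label{eq:md}
\E[X_t\mid\cG_t]=0,
\qquad
\E[|X_t|^p\mid\cG_t]\le1+\sigma_k^p.
\end{equation}
For $1\le j\le n$, let $Q_j=\one\{\text{step }2j-1\text{ is a reset}\}\,I_{2j}$. Write $Q=(Q_1,\dots,Q_n)$ and $Z=\sum_jQ_j$. The visit count $\sum_tI_t$ is at least $Z$. Whether or not that count is zero, the error of the entry is therefore at most
\begin{equation}\label{eq:entry}
C\,\frac{1+|\sum_tX_t|}{1+Z}+b_k.
\end{equation}

\textbf{Part (a): the denominator.}
Let $\cH_t$ be the history through the end of step $t$. Given $\cH_{2j-2}$, the event $Q_j=1$ has the fixed probability $q=\gamma(1-\gamma)\rho(s)\bar\pi^k(a\mid s)\ge\gamma(1-\gamma)\rho_{\min}\alpha$. Hence, for each $j\ge0$, the variables $(Q_i)_{i>j}$ are i.i.d.\ Bernoulli and jointly independent of $\cH_{2j}$. In particular $Z$ is binomial. Using $(1+i)^{-p}\le p!\,i!/(i+p)!$,
\[
\E(1+Z)^{-p}
\le\frac{p!\,n!}{(n+p)!\,q^p}\sum_{i=0}^n\binom{n+p}{i+p}q^{i+p}(1-q)^{n-i}
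\le\frac{p!}{(n+1)^pq^p}\le\frac C{m^p}.
\]

\textbf{Part (b): the numerator.}
We claim that~\eqref{eq:md} remains true when $Q$ is added to $\cG_t$. The indicator $I_t$ is $\cG_t$-measurable and $X_t=0$ when $I_t=0$, so we may work on $\{I_t=1\}$. Let $j=\lceil t/2\rceil$. On this event $\cG_t$ determines $(Q_i)_{i\le j}$. Indeed, only $Q_j$ with $t$ odd involves a later step, and it vanishes because step $t$ is not a reset. The remaining variables $(Q_i)_{i>j}$ are independent of $\cH_{2j}$, and so of $\cG_t$ and $X_t$ jointly. This proves the claim.

Thus the $X_t$ are martingale differences conditionally on $Q$, and (F1) gives
\[
\E\Big[\big(1+|{\textstyle\sum_t}X_t|\big)^p\Bigm|Q\Big]\le C(1+\sigma_k^p)m^{p/2}.
\]
Since $Z$ is a function of $Q$, Part (a) bounds the $p$th moment of~\eqref{eq:entry} by $C((1+\sigma_k^p)m^{-p/2}+b_k^p)$.
\end{proof}

\paragraph{Role.}
The case $p=4$ is used for Theorem~\ref{thm:finite}, and the case $p=2$ for Theorem~\ref{thm:as}.

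\section{Contraction, Lyapunov Descent, and KKT Complexity}

\subsection{The value and multiplier steps}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Write $\pi=\pi^{k+1}$, $M=M_\pi$, $\widehat M=\widehat M_{\pi,k}$, $u^k=(V^k,\lambda^k)$, and $u^\pi=(V^\pi,\lambda^\pi)$. By~\eqref{eq:l-step}, the optimality condition of~\eqref{eq:v-step} reads $c+\widehat M^\trans\lambda^{k+1}+\Delta V_{k+1}/\eta_V=0$. This equation and~\eqref{eq:l-step} form the first identity below, and the second restates the definition of $u^\pi$:
\[
H_{\widehat M}u^{k+1}=u^k-(\eta_Vc,\ \beta\widehat r_{\pi,k}),
\qquad
H_Mu^\pi=u^\pi-(\eta_Vc,\ \beta r_\pi).
\]
Lemma~\ref{lem:square} for $\widehat M$ gives $\sqrt6\,\|u^{k+1}\|_*\le\|u^k\|_*+C(1+\eps_k)$, which proves~\eqref{eq:size}. Subtracting the two identities,
\[
H_M(u^{k+1}-u^\pi)=(u^k-u^\pi)+(H_M-H_{\widehat M})u^{k+1}-\big(0,\ \beta(\widehat r_{\pi,k}-r_\pi)\big).
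\]
The last two terms have norm at most $C\eps_kU_{k+1}$, which is at most $Ce_k$ by~\eqref{eq:size}. Now apply the right and then the left inequality of Lemma~\ref{lem:square} for $M$:
\[
\sqrt{D(z^{k+1})}\le\|u^k-u^\pi\|_*+Ce_k\le\sqrt{D(z^{k+1/2})/6}+Ce_k.
\]
Squaring, with $(x+y)^2\le\frac65x^2+6y^2$, gives~\eqref{eq:track}.
\end{proof}

\subsection{The policy step}

In this subsection $J$, $\widehat J$, $R$, and $\widehat R$ are evaluated at $V^k$, and hats refer to batch $k$. By~\eqref{eq:affine}, uniformly on $\Pi$,
\begin{equation}\label{eq:basic}
\|J\|+\|R\|\le CU_k,
\qquad
\|\widehat J-J\|+\|\widehat R-R\|\le C\eps_kU_k.
\end{equation}
Multiplying these bounds gives
\begin{equation}\label{eq:products}
\|(\widehat J-J)^\trans(\lambda^k+\beta\widehat R)\|+\|\beta J^\trans(\widehat R-R)\|\le Ce_k.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
As functions of $\pi$, $\widehat\cL_{\beta,k}(\pi,V^k,\lambda^k)$ and $\cL_\beta(\pi,V^k,\lambda^k)$ differ by a quadratic whose gradient is the sum of the two vectors in~\eqref{eq:products}. This quadratic is $Ce_k$-Lipschitz on $\Pi$. Comparing $\pi^{k+1}$ with $\pi^k\in\dom\psi$ in~\eqref{eq:pi-step} therefore gives
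\begin{equation}\label{eq:compare}
\cL_\beta(z^{k+1/2})+\tfrac1{2\eta_\pi}\|\Delta\pi_{k+1}\|^2\le\cL_\beta(z^k)+Ce_k\|\Delta\pi_{k+1}\|.
\end{equation}

We rewrite this in terms of $f$ and $D$. At any point $z=(\pi,V,\lambda)$, put $x=\beta R(\pi,V)$ and $y=\lambda-\lambda^\pi$, so that $D=\|x\|^2+6\|y\|^2$. Since $c^\trans(V-V^\pi)=-\langle\lambda^\pi,R(\pi,V)\rangle$, we have $\beta\cL_\beta=\beta f+\langle x,y\rangle+\frac12\|x\|^2$. The inequality $|\langle x,y\rangle|\le\frac14\|x\|^2+\|y\|^2$ then yields
\begin{equation}\label{eq:sandwich}
\beta f+\tfrac14D-\tfrac52\|y\|^2\ \le\ \beta\cL_\beta\ \le\ \beta f+D-5\|y\|^2.
\end{equation}
Moreover $\lambda^{\pi'}-\lambda^\pi=M_{\pi'}^{-\trans}(M_\pi-M_{\pi'})^\trans\lambda^\pi$, so $\pi\mapsto\lambda^\pi$ is $\Lambda$-Lipschitz, and
\[
\tfrac52\|\lambda^k-\lambda^{\pi^{k+1}}\|^2\le5\|\lambda^k-\lambda^{\pi^k}\|^2+5\Lambda^2\|\Delta\pi_{k+1}\|^2.
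\]
Multiply~\eqref{eq:compare} by $\beta$. Insert the lower bound of~\eqref{eq:sandwich} at $z^{k+1/2}$ and the upper bound at $z^k$, and add the last display. The $y$ terms cancel, leaving
\[
\beta f(\pi^{k+1})+\tfrac14D(z^{k+1/2})+\theta\|\Delta\pi_{k+1}\|^2\le\Phi(z^k)+Ce_k\|\Delta\pi_{k+1}\|,
\]
where $\theta=\beta/(2\eta_\pi)-5\Lambda^2$ is positive by~\eqref{eq:margin}. The last term is at most $\frac\theta2\|\Delta\pi_{k+1}\|^2+Ce_k^2$. Adding~\eqref{eq:track} proves the lemma with $\omega=\min\{1/20,\theta/2\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:companion}]
Evaluate everything at $\pi=\pi^{k+1}$. Fact (F2) for~\eqref{eq:pi-step} and the definition of $\lambda^\pi$ give
\begin{align*}
\partial\psi(\pi)+J^\trans\widetilde\lambda^{k+1}
&\ni-\Delta\pi_{k+1}/\eta_\pi-(\widehat J-J)^\trans(\lambda^k+\beta\widehat R),\\
c+M_\pi^\trans\widetilde\lambda^{k+1}
&=M_\pi^\trans\big((\lambda^k-\lambda^\pi)+\beta R+\beta(\widehat R-R)\big).
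\end{align*}
The third component of $\widetilde G_{k+1}$ is $\|R\|^2$. The vectors $\Delta\pi_{k+1}$, $\lambda^k-\lambda^\pi$, and $R$ have norm at most $C\sqrt{W_k}$ by the definition of $W_k$. The remaining terms are at most $Ce_k$ by~\eqref{eq:basic} and~\eqref{eq:products}.
\end{proof}

\paragraph{Role.}
Sum the two lemmas over $k<T$, and use $\Phi\ge\beta\inf f$ and $\Phi(z^0)-\beta\inf f\le CU_0^2$. On every sample path and for every $T$,
\begin{equation}\label{eq:master}
\sum_{k<T}\big(W_k+\widetilde G_{k+1}\big)\le C\Big(U_0^2+\sum_{k<T}e_k^2\Big).
\end{equation}

\subsection{Finite-time complexity}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Lemma~\ref{lem:moments} and Jensen's inequality give $\E[\eps_k^2+\eps_k^4\mid\cF_k]\le C/m_k\le C$. By~\eqref{eq:size}, $\|U_{k+1}\|_{L^4}\le\frac12\|U_k\|_{L^4}+C$, so $\E U_k^4\le C$ for all $k$. As $U_k$ is $\cF_k$-measurable,
\[
\E e_k^2\le2\,\E\big[U_k^4\,\E[\eps_k^2+\eps_k^4\mid\cF_k]\big]\le C/m_k.
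\]
Take expectations in~\eqref{eq:master} and divide by $T$ to obtain the bound. For accuracy $\eps$, take $T=\lceil2A/\eps\rceil$ and $m_k=\lceil2B/\eps\rceil$.
\end{proof}

\subsection{Almost-sure convergence}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Lemma~\ref{lem:moments} gives $\E\sum_k\eps_k^2<\infty$, so the sum is finite on almost every path. Fix such a path. By~\eqref{eq:size}, $U_k$ is bounded, and so $\sum_ke_k^2<\infty$. By~\eqref{eq:master} and~\eqref{eq:track}, the quantities $\Delta\pi_{k+1}$, $\widetilde G_{k+1}$, $D(z^{k+1/2})$, and $D(z^{k+1})$ tend to zero. In particular $R(\pi^k,V^k)\to0$.

By the left inequality in~\eqref{eq:square}, the distances from $(V^k,\lambda^k)$ and from $(V^{k+1},\lambda^{k+1})$ to $(V^{\pi^{k+1}},\lambda^{\pi^{k+1}})$ both tend to zero. Hence $\Delta V_{k+1}\to0$, $\Delta\lambda_{k+1}\to0$, and
\[
z^{k+1}-\widetilde z^{k+1}=\big(0,\ \Delta V_{k+1},\ \beta\widehat M_{\pi^{k+1},k}\Delta V_{k+1}\big)\to0.
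\]
On bounded sets, $\sqrt G$ is Lipschitz in $(V,\lambda)$, uniformly over policies with $\partial\psi(\pi)\ne\varnothing$. Thus $G(z^{k+1})\to0$.

Finally, let $z^{k_j}\to z^\star=(\pi^\star,V^\star,\lambda^\star)$. By~\eqref{eq:basic}, the smooth parts of the subproblems~\eqref{eq:pi-step} have a common Lipschitz constant $L$ on $\Pi$ along this path. Minimality gives
\[
\psi(\pi^k)\le\psi(\pi)+L\|\pi-\pi^k\|
\qquad(\pi\in\Pi,\ k\ge1).
\]
Together with lower semicontinuity, the choice $\pi=\pi^0$ shows $\psi(\pi^\star)<\infty$, and the choice $\pi=\pi^\star$ shows $\psi(\pi^{k_j})\to\psi(\pi^\star)$. Since $G(z^{k_j})\to0$, fact (F3) gives $-J(V^\star)^\trans\lambda^\star\in\partial\psi(\pi^\star)$. The last two terms of $G$ are continuous, so $G(z^\star)=0$.
\end{proof}

\end{document}
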